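# On the threshold for mesh independence of Newton-type methods for quasilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether the number of Newton steps taken before quadratic convergence begins is bounded independently of the mesh. The equation is $-\operatorname{div}A(\nabla u)=f$, smooth and uniformly elliptic on a cube in $\mathbf R^d$, $d\ge2$, discretized by finite elements on quasi-uniform meshes. The boundary conditions are periodic, or of Dirichlet type if $A$ commutes with the coordinate reflections. The answer depends on the norm used in the line search. For the $\ell^q$ norm of the residual with $d<q<\infty$, the number is bounded in terms of the data and the initial residual. For $1<q<d$, for the dual norm, for the energy, and for the undamped method, it need not be bounded. We construct a smooth convex problem, with ellipticity ratio arbitrarily close to one, and an open set of initial functions for which convergence remains linear during $c\log(1/h)$ steps. The case $q=d$ is left open.

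**Keywords:** quasilinear equations, Newton methods, mesh independence, line search, self-similar concentration

**AMS classification:** 65H10, 65N30, 35J62

## 1. Introduction

The classical mesh independence principles [1, 18] are local and assume that the derivative of the operator is uniformly Lipschitz continuous. Axelsson [2] gave a global principle for inexact Newton directions [6] combined with a search in a subspace. It bounds the number of steps preceding superlinear convergence, provided that a Hölder constant of the derivative and a bound for the Newton correction are uniform in the mesh. The model problem named in [2] is quasilinear, and for such problems this proviso is the whole difficulty.

In the energy norm it fails. Karátson [10] showed that mesh-uniform quadratic estimates in that norm single out the semilinear equations. For quasilinear problems, Egger, Engertsberger and Radu [7, 8] prove linear convergence uniformly in the mesh, and quadratic convergence in a ball whose radius depends on the mesh; see also [15]. The uniform quadratic result of Bringmann, Brunner and Praetorius [5] assumes a locally Lipschitz derivative and is applied to semilinear equations. Growing iteration counts have been studied for nonsmooth problems [14]. These results do not decide what happens for a fixed smooth quasilinear problem and a fixed smooth initial function, where experiments such as those in [7] show no mesh dependence.

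In the first part of this paper (Sections 2 and 3) we prove the global principle for quasilinear equations on a cube, with quasi-uniform meshes and the boundary conditions stated above. The residual must be measured in $\ell^q$ with $d<q<\infty$. No smallness of the data or of the ellipticity ratio is required.

In the second part (Sections 4 and 5) we show that the exponent $d$ cannot be lowered. For a suitably constructed nonlinearity, each Newton step removes a spike in the gradient and creates another of the same height and a fixed fraction of the width. The energy, and the $\ell^q$ norms with $1<q<d$, regard this as progress, even if the search uses all previous directions. The process is stable under perturbations of the initial function and survives discretization until the spike approaches the mesh scale. In particular, the principle fails for the Euclidean norm of the residual in three dimensions.

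## 2. The discrete problem and the Newton direction method

Let $\Omega=(-1,1)^d$, $d\ge2$, and consider
$$-\operatorname{div}A(\nabla u)=f\quad\text{in }\Omega. \tag{2.1}$$
Here $A\in C^3(\mathbf R^d;\mathbf R^d)$, $A(0)=0$, and $A'$ is bounded and uniformly positive definite. We impose one of two boundary conditions.

- Periodic conditions. Then $\int f=0$, and functions are taken modulo constants.
- $u=0$ on $\partial\Omega$. Then $A$ is assumed to commute with the reflections $\xi_i\mapsto-\xi_i$, as $A(\xi)=a(|\xi|^2)\xi$ does.

Odd reflection turns the second problem, and its discretization, into a periodic problem on a larger cube. We always regard functions as so extended.

Let $V_h$ be the Lagrange space of a fixed degree on a shape-regular, quasi-uniform simplicial mesh with maximal diameter $h$. It has nodes $z_i$, nodal basis $\varphi_i$ and interpolation operator $I_h$. For a vector field $g$, let $\operatorname{div}_hg$ be the functional $w\mapsto-\int g\cdot\nabla w$ on $V_h$. Put $\Delta_h=\operatorname{div}_h\nabla$ and
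$$F(v)=-\operatorname{div}_hA(\nabla v)-f .$$
The discrete solution $u_h$ satisfies $F(u_h)=0$. Functionals are measured by the scaled $\ell^q$ norm
$$\|\ell\|_q=h^{d/q-d}\Big(\sum_i|\ell(\varphi_i)|^q\Big)^{1/q}.$$
We identify $\ell$ with the function $\sum_i\ell(\varphi_i)\varphi_i^*$, where $\varphi_i^*$ is a dual basis function supported on one element containing $z_i$. This function represents $\ell$, and its $L^q$ norm is equivalent to $\|\ell\|_q$. For functions, $\|\cdot\|_q$ is the $L^q$ norm.

With $r_k=\|F(u^k)\|_q$, the method of [2] computes $p^{k+1}$ and then $u^{k+1}$ such that
$$\|F(u^k)+F'(u^k)p^{k+1}\|_q\le\vartheta_kr_k,\qquad r_{k+1}\le\inf_{0<\tau\le1}\|F(u^k+\tau p^{k+1})\|_q. \tag{2.2}$$

We use one known finite element result. For a constant positive definite matrix $a$ and $1<s<\infty$, the Ritz projection $\Pi_h$ is stable in $W^{1,s}$. See [4, Chapter 8] and [16]; on a torus it follows from the interior estimates of [17] by interpolation and duality. Together with the Calderón–Zygmund inequality this gives
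$$\|\nabla(U-\Pi_hU)\|_s\le C_sh\|D^2U\|_s,\qquad \|\nabla v\|_s\le C_s\|G\|_s\ \text{ if }\operatorname{div}_h(a\nabla v)=\operatorname{div}_hG. \tag{2.3}$$
By perturbation, the constants are uniform for $a$ in a compact set.

In place of second derivatives we use
$$\mathcal Og(x)=h^{-1}\operatorname*{osc}_{B(x,2h)}g,\qquad |v|_{2,s}=\|\mathcal O\nabla v\|_s .$$
For a ball $B$, $\lambda B$ denotes the concentric ball with $\lambda$ times the radius.

**Lemma 2.1.** *Let $g$ be a bounded field, $v\in V_h$ and $1<s<\infty$. Let $B$ be a ball of radius $\rho\in[20h,\frac12]$. Then*

(a) $|\operatorname{div}_hg|\le C\,\mathcal Og$;

(b) $|g(x)-g(y)|\le C_s(|x-y|+h)^{1-d/s}\|\mathcal Og\|_s$ *a.e., if $s>d$;*

(c) $|v|_{2,s}\le C_s\|\operatorname{div}_h(a\nabla v)\|_s$;

(d) $\|\mathcal O\nabla v\|_{L^s(B)}\le C_s\|\operatorname{div}_h(a\nabla v)\|_{L^s(2B)}+C_s\rho^{d/s-1}\|\nabla v\|_\infty$.

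*Proof.* (a) follows from $\int\nabla\varphi_i=0$.

For (b), mollify $g$ at scale $h$. The result has gradient bounded by $C\mathcal Og$ and differs from $g$ by at most $Ch^{1-d/s}\|\mathcal Og\|_s$. Apply Morrey's inequality.

For (c), solve $\operatorname{div}(a\nabla U)=\operatorname{div}_h(a\nabla v)$, so that $v=\Pi_hU$. As $\nabla v$ is piecewise polynomial, $h\mathcal O\nabla v(x)$ is bounded by a multiple of the $L^s$ mean of $|\nabla v-c|$ on $B(x,3h)$, for any constant $c$. Poincaré's inequality gives
$$|v|_{2,s}\le Ch^{-1}\|\nabla(v-U)\|_s+C\|D^2U\|_s,$$
and (2.3) applies.

For (d), we may assume that $v$ vanishes at the centre of $B$. Take a smooth cutoff $\chi$, equal to one on $\frac54B$ and supported in $\frac32B$, and put $w=I_h(\chi v)$. On $\operatorname{supp}\varphi_i$, the function $(\chi-\chi(z_i))v$ differs from the affine function $v(z_i)\nabla\chi(z_i)\cdot(x-z_i)$ by at most $Ch^2\rho^{-1}\|\nabla v\|_\infty$. Affine functions contribute nothing when tested with $\nabla\varphi_i$. Hence
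$$\Big|\int a\nabla(w-\chi(z_i)v)\cdot\nabla\varphi_i\Big|\le Ch^d\rho^{-1}\|\nabla v\|_\infty .$$
Only $O((\rho/h)^d)$ nodes are involved, so (c) applied to $w$ proves (d). □

## 3. Mesh-independent convergence for $q>d$

In this section $d<q<\infty$, $f\in L^q$ and $R>0$. Constants may depend on these data and on $A$, but not on $h$.

**Lemma 3.1.** *If $\|F(v)\|_q\le R$, then $|v|_{2,q}\le C$, and $|p|_{2,q}\le C\|F'(v)p\|_q$ for all $p\in V_h$.*

*Proof.* For $h$ bounded below this follows from energy and inverse estimates. So let $h$ be small.

Put $g=f+F(v)\in L^q$. For $0\le\theta\le1$, let $U_\theta$ solve $-\operatorname{div}A(\nabla U_\theta)=\theta g$, and let $v_\theta$ be its Galerkin approximation. Thus $v_0=0$ and $v_1=v$. Difference quotients give $U_\theta\in H^2$, and
$$-\operatorname{div}(A'(\nabla U_\theta)\nabla\partial_jU_\theta)=\theta\,\partial_jg .$$
The De Giorgi–Nash theorem [9, Theorem 8.24] and Céa's lemma yield, for some $\alpha>0$,
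$$\|\nabla U_\theta\|_{C^\alpha}\le C,\qquad\|\nabla(U_\theta-v_\theta)\|_2\le Ch .$$

Suppose that $\|\nabla(U_\theta-v_\theta)\|_\infty\le\eta$. Cover the torus by balls $B$ of a fixed radius $\rho$, such that the balls $2B$ have bounded overlap and $\nabla U_\theta$ oscillates by at most $\eta$ on $3B$. Let $a$ be the value of $A'(\nabla U_\theta)$ at the centre of $B$. On $2B$,
$$\mathcal O(A(\nabla v_\theta)-a\nabla v_\theta)\le C\eta\,\mathcal O\nabla v_\theta .$$
Lemma 2.1(a), (d) and summation over the balls give $|v_\theta|_{2,q}\le C\eta|v_\theta|_{2,q}+C_\rho$. Fix $\eta$ so small that the first term can be absorbed. Then $|v_\theta|_{2,q}\le C$.

Now use Lemma 2.1(b) and average over balls of radius $h^{1/d}$:
$$\|\nabla(U_\theta-v_\theta)\|_\infty\le C\big(h^{(1-d/q)/d}+h^{\alpha/d}+h^{1/2}\big)\le\eta/2 .$$
The left side is continuous in $\theta$ and vanishes at $\theta=0$. The supposition therefore holds for all $\theta$, which proves the first assertion.

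On the same balls,
$$\mathcal O((A'(\nabla v)-a)\nabla p)\le C\eta\,\mathcal O\nabla p+C\|\nabla p\|_\infty\mathcal O\nabla v .$$
With $\eta$ chosen small enough, we obtain $|p|_{2,q}\le C\|F'(v)p\|_q+C\|\nabla p\|_\infty$ as before. By Lemma 2.1(b),
$$\|\nabla p\|_\infty\le Ct^{1-d/q}|p|_{2,q}+Ct^{-d/2}\|\nabla p\|_2\qquad(h\le t\le1).$$
Fix a small $t$, and note that $\|\nabla p\|_2\le C\|F'(v)p\|_q$ by coercivity. □

**Theorem 3.2.** *Let $d<q<\infty$, $f\in L^q$ and $r_0\le R$. Let the iterates satisfy (2.2) with $\vartheta_k\le\min(\frac12,r_k)$. There are $C$ and $k_0$, independent of $h$, such that*
$$\|\nabla(u^k-u_h)\|_\infty\le Cr_k,\qquad r_{k+1}\le Cr_k^2\quad(k\ge0),\qquad r_k\le2^{-2^{k-k_0}}\quad(k\ge k_0).$$

*Proof.* The $r_k$ do not increase, so Lemma 3.1 applies to each $u^k$. For $p=p^{k+1}$ it gives $\|\nabla p\|_\infty\le C|p|_{2,q}\le Cr_k$.

On bounded sets, the remainder $A(\xi+\zeta)-A(\xi)-A'(\xi)\zeta$ has $\xi$-derivative $O(|\zeta|^2)$ and $\zeta$-derivative $O(|\zeta|)$. Lemma 2.1(a) therefore gives
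$$r_{k+1}\le(1-\tau+\tau\vartheta_k)r_k+C_0\tau^2r_k^2,\qquad0<\tau\le1 .$$
The rest is the usual argument for damped Newton methods [2, 3]. If $r_k\ge1/(4C_0)$, the choice $\tau=1/(4C_0r_k)$ shows that $r_{k+1}\le r_k-1/(16C_0)$. Otherwise $\tau=1$ shows that $r_{k+1}\le\frac34r_k$. In all cases $r_{k+1}\le(1+C_0)r_k^2$. After a bounded number of steps $(1+C_0)r_k\le\frac12$, and the last estimate follows.

For the first estimate, differentiate the path defined by $F(v(\theta))=\theta F(u^k)$, $0\le\theta\le1$, and use Lemma 3.1. □

**Remark.** By Lemma 2.1(a), the bound $r_0\le R$ holds uniformly in $h$ when $u^0$ interpolates a fixed $C^2$ function satisfying the boundary conditions.

## 4. A self-reproducing profile

Write $e=e_1$, $n=d-1$, $y=(y_1,y')$ and $S=\operatorname{diag}(n,-1,\dots,-1)$. A function is *axial* if it is invariant under the orthogonal maps that fix $e$. Let $\mathcal D$ be the space of axial functions in $C_c^\infty(\mathbf R^d\setminus\{0\})$.

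Let $\psi\in C_c^\infty$ with $|D^2\psi|\le\frac12$, and let $M$ be symmetric and invertible. Put $\Psi_M(y)=(D^2\psi)(My)$. For $v\in\mathbf R^d$, let $g=g_M[\psi,v]$ be the unique gradient field with
$$\operatorname{div}((I+\Psi_M)g)=0\ \text{ in }\mathbf R^d,\qquad g-v\in L^2 .$$
Then $g-v=O(|y|^{-d})$, and $g_{cM}(y)=g_M(cy)$ for $c\ne0$. Define the decaying function $P_M$ by $\nabla P_M=g_M[\psi,e]-e$.

In Section 5, a point where an iterate has gradient $e$ and Hessian $M$ will produce a small copy of $-P_M$ in the next iterate. We therefore want $\nabla P_M$ to take the value $e$ again, with a Hessian of nearly the same shape. For reasons of degree there will be a second such point, and we must arrange that it has no successor.

Let $X=L^2\cap C_b^{2,1/2}$. Energy and interior Schauder estimates give
$$\|\nabla z\|_X\le C\|Z\|_X\quad\text{if }\operatorname{div}(a\nabla z)=\operatorname{div}Z,\ \ \nabla z\in L^2,\ \ |a-I|\le\tfrac12, \tag{4.1}$$
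where $C$ depends on the $C_b^{2,1/2}$ norm of $a$. Hence $g_M[t\psi,v]-v\in X$ is smooth in $(t,M,v)$, and
$$g_M[t\psi,v]=v+t\nabla\phi_M[\psi,v]+O(t^2),\qquad-\Delta\phi_M=\operatorname{div}(\Psi_Mv). \tag{4.2}$$
If $\psi(z)=\int e^{ik\cdot z}\hat\psi(k)\,dk$, then
$$\phi_M[\psi,v](y)=-i\int e^{iMk\cdot y}\,\frac{(k\cdot Mk)(k\cdot v)}{|Mk|^2}\,\hat\psi(k)\,dk. \tag{4.3}$$
In particular, $\phi_I[\psi,v]=-v\cdot\nabla\psi$.

Let $E_1=e\otimes e_2+e_2\otimes e$ and $E_2=e_2\otimes e_3+e_3\otimes e_2$. With $\phi_M=\phi_M[\psi,e]$, define linear functionals of $\psi\in\mathcal D$ by
$$J_m=\partial_1^m\phi_S(0),\qquad K_1=\tfrac{d}{d\tau}\partial_2\phi_{S+\tau E_1}(0)\big|_{\tau=0},\qquad K_2=\tfrac{d}{d\tau}\partial_2\partial_3\phi_{S+\tau E_2}(0)\big|_{\tau=0}.$$
For $d=2$, set $K_2=0$. Since $\phi_S$ is axial and harmonic near $0$,
$$\nabla\phi_S(0)=J_1e,\qquad D^2\phi_S(0)=(J_2/n)S,\qquad\partial_1\partial_2^2\phi_S(0)=-J_3/n. \tag{4.4}$$

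**Lemma 4.1.** (a) *There are $\psi_a,\omega_3\in\mathcal D$ with $J_1(\psi_a)=1$, $K_1(\psi_a)\ne0$ and $J_3(\omega_3)=1$.*

(b) *Let $\phi_0$ be an axial Schwartz function with $\Delta\phi_0(0)=0$. There is $\psi_*\in\mathcal D$ with $J_3(\psi_*)=0$ for which both $|K_2(\psi_*)|$ and $\|\nabla\phi_S[\psi_*,e]-\nabla\phi_0\|_{C^1_b}$ are as small as we please.*

*Proof.* Put $\alpha=k\cdot Sk=nk_1^2-|k'|^2$ and $\beta=|Sk|^2=n^2k_1^2+|k'|^2$. A distribution supported at $0$ has a polynomial Fourier transform. So a combination of our functionals vanishes on $\mathcal D$ only if its symbol, averaged over rotations and reflections of $k'$, is a polynomial. Up to nonzero factors, (4.3) gives the following symbols.

- $J_m$ has symbol $k_1^{m+1}\alpha/\beta$, with a simple pole along $\beta=0$.
- For $d=2$, $K_1$ has symbol $k_1^2(k_1^2-3k_2^2)/\beta$.
- For $d\ge3$, the terms of $K_1$ and $K_2$ containing $\beta^{-2}$ are $2(n-1)k_1^2k_2^2\alpha/\beta^2$ and $4k_1k_2^2k_3^2\alpha/\beta^2$. They retain their double poles after averaging.

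Thus $J_1$, $J_3$ and $K_1$ are nonzero on $\mathcal D$, which proves (a). For $d\ge3$ there is also $\omega_2\in\mathcal D$ with $J_2(\omega_2)=0$ and $K_2(\omega_2)=1$.

For (b), first ignore $J_3$ and $K_2$. Let
$$\Lambda(\phi)=\int\nabla\phi\cdot dm_1+\int D^2\phi:dm_2,$$
with finite measures $m_1,m_2$, annihilate $\phi_S[\psi,e]$ for all $\psi\in C_c^\infty(\mathbf R^d\setminus\{0\})$. The function $l(k)=\Lambda(e^{iSk\cdot y})$ is continuous and $O(|k|+|k|^2)$. By (4.3), $l\,k_1\alpha/\beta$ is a polynomial. It has degree at most three and vanishes on the plane $k_1=0$ and on the cone $\alpha=0$. It is therefore a multiple of $k_1\alpha$, so $l=c\beta$. Thus $\Lambda(\phi_0)$ is a multiple of $\Delta\phi_0(0)=0$. The Hahn–Banach theorem gives the approximation, and averaging makes it axial.

For $d\ge3$ we next adjust $K_2$. The function $\phi=\phi_S[\omega_2,e]$ satisfies $|D^2\phi(y)|\le C\min(|y|,|y|^{-1})$. Hence $N^{-1}\sum_{j=1}^N2^{-3j}\omega_2(2^j\cdot)$ has $K_2=1$, while its contribution to $\nabla\phi_S$ is $O(1/N)$ in $C_b^1$. Subtract a multiple of it to make $K_2=0$.

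Finally, $\ell^4\omega_3(\cdot/\ell)$ has $J_3=1$, while its contributions to $K_2$ and to $\nabla\phi_S$ in $C^1_b$ are $O(\ell)$. Subtract a multiple of it to make $J_3=0$. □

Define matrices $\Gamma_M$ by $\Gamma_Mv=\nabla\phi_M[\psi_a,v](0)$. Then $\Gamma_I=0$, and $\Gamma_S=\operatorname{diag}(1,\gamma,\dots,\gamma)$ for some $\gamma$. Fix a closed ball $\mathcal U$ of invertible symmetric matrices, centred at $I$, on which $|\Gamma_M|\le\frac1{10}$. Let $\mathcal A$ be the affine space of symmetric matrices with $M_{11}=n$, equipped with the Frobenius norm.

**Lemma 4.2.** *For every $\delta\in(0,\frac12]$ there are $\psi_c\in\mathcal D$ with $|D^2\psi_c|\le\delta$, a number $\theta\in(0,\log2)$, and a closed ball $\mathcal V\subset\mathcal A$ of invertible matrices centred at $S$, with the following properties. Put*
$$\hat g_M=g_M[\psi_c,\exp(\theta\Gamma_M)e],\qquad\mathcal C_M=\{\exp(\tau\Gamma_M)e:0\le\tau\le\theta\}.$$

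(a) *For $M\in\mathcal V$, the curve $\mathcal C_M$ avoids $0$ and $2e$, and $\hat g_M$ does not vanish. The equation $\hat g_M=2e$ has exactly two solutions $y^\pm$, and $My^+\notin\operatorname{supp}\psi_c$. The matrix $\nabla\hat g_M(y^+)$ is a positive multiple of an interior point of $\mathcal V$. The matrix $\nabla\hat g_M(y^-)$ is a negative multiple of an interior point of $\mathcal U$.*

(b) *For $M\in\mathcal U$, both $\mathcal C_M$ and the range of $\hat g_M$ lie within $\frac14$ of $e$.*

*Proof.* Choose $w\in C_c^\infty(\mathbf R)$ with $w'>1$ on $(0,1)$, $w'<1$ outside $[0,1]$, and
$$w(0)=1,\quad w''(0)=n,\quad w(1)=3,\quad w''(1)=-3 .$$
Let $\phi_0=w(y_1)\exp(-|y'|^2/2)$. If $\nabla\phi_0=e$, then $w'(y_1)\ge1$, so $w(y_1)>0$, and hence $y'=0$. The only solutions are therefore $0$ and $e$, with Hessians $S$ and $-3I$.

Take $\psi_*$ from Lemma 4.1, with a sufficiently close approximation. Put $\psi_c=t(\psi_*+s\omega_3)$ with $|s|\le s_0$, where first $s_0$ and then $t$ are small. By symmetry and (4.2), $g_S[\psi_c,e](0)=\lambda e$ with $1<\lambda=1+O(t)$. Set $\theta=\log(2/\lambda)$. Then $\hat g_S(0)=2e$, and $\mathcal C_S$ is the segment from $e$ to $2e/\lambda$.

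The equation $\hat g_S=2e$ is equivalent to $t^{-1}(g_S[\psi_c,e]-e)=t^{-1}(\lambda-1)e$. This is a small $C^1_b$ perturbation of $\nabla\phi_0=e$. Consequently, all assertions of (a) hold at $M=S$ with $y^+=0$. Apart from the one concerning $\nabla\hat g_M(y^+)$, they persist near $S$. Assertion (b) follows from $2^{1/10}-1<\frac1{10}$ and (4.2).

It remains to study the shape map
$$\mathcal S(M)=nH(M)/H_{11}(M),\qquad H(M)=\nabla\hat g_M(y^+(M)),$$
on $\mathcal A$. We have $H(S)=t\mu S$, where $\mu=2J_2(\psi_*+s\omega_3)/n+O(t)$ is close to $2$. It suffices to choose $s$ so that $\|\mathcal S'(S)\|<1$, for then a small ball $\mathcal V$ is mapped into its interior.

The map $\mathcal S$ commutes with the orthogonal maps that fix $e$. The tangent space of $\mathcal A$ is the orthogonal sum of inequivalent, absolutely irreducible representations, generated by $\operatorname{diag}(0,I)$, by $E_1$, and (if $d\ge3$) by $E_2$. So $\mathcal S'(S)$ acts on them by scalars $\nu_0,\nu_1,\nu_2$. Since $\hat g_M$ is divergence-free near $y^+$, the matrix $\mathcal S(M)$ is trace-free. Thus $\nu_0=0$.

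Let a dot denote the derivative at $S$, and put $v(M)=\exp(\theta\Gamma_M)e$. In the direction $E_2$, the reflections of $y_2$ and of $y_3$ show that $\dot v=\dot y^+=0$. Hence
$$\nu_2=\dot H_{23}/(t\mu)=2K_2(\psi_*+s\omega_3)/\mu+O(t),$$
which is small.

In the direction $E_1$,
$$\dot v=be_2,\qquad b=K_1(\psi_a)\int_0^\theta\exp((\theta-\tau)\gamma+\tau)\,d\tau,$$
and $b$ tends to a nonzero limit as $t\to0$. Differentiating $\hat g_M(y^+)=2e$ gives $\dot y^+=be_2/(t\mu)+O(1)$. By (4.2) and (4.4), $\partial_2(\nabla\hat g_S)_{12}(0)=-2ts/n+O(t^2)$. Therefore
$$\nu_1=\frac{\dot H_{12}}{t\mu}=-\frac{2sb}{n\mu^2t}+O(1),$$
uniformly for $|s|\le s_0$. For small $t$ this has opposite signs at $s=\pm s_0$. Choose $s$ with $\nu_1=0$. □

We now realize the factor $\exp(\theta\Gamma_M)$ by many weak layers at separated scales.

**Proposition 4.3.** *For every $\delta\in(0,\frac12]$ there are $\psi\in\mathcal D$ with $|D^2\psi|\le\delta$ and a closed ball $\mathcal V\subset\mathcal A$ centred at $S$ such that, for each $M\in\mathcal V$:*

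(i) *$\nabla P_M\ne-e$ everywhere, and $\nabla P_M=e$ at exactly two points $y^\pm(M)$, at which $D^2P_M$ is invertible;*

(ii) *$My^+\notin\operatorname{supp}\psi$, and $D^2P_M(y^+)$ is a positive multiple of an interior point of $\mathcal V$;*

(iii) *$\|\nabla P_{M^-}\|_\infty<\frac12$ for $M^-=D^2P_M(y^-)$.*

*Proof.* Let $\psi_1,\psi_2\in\mathcal D$ have Hessians bounded by $\delta$. For small $\ell$, so does $\psi_\ell=\psi_1+\ell^2\psi_2(\cdot/\ell)$, since the two supports are disjoint. Put
$$g_1=g_M[\psi_1,v],\qquad v_1=g_1(0),\qquad g_2=g_M[\psi_2,v_1].$$
Insert the field $g_1(\ell y)-v_1+g_2(y)$ into the equation for $g_M[\psi_\ell,v](\ell y)$. The defect is the divergence of
$$(D^2\psi_2)(My)\,(g_1(\ell y)-v_1)+(D^2\psi_1)(\ell My)\,(g_2(y)-v_1),$$
which is $O(\ell)$ in $X$. We apply (4.1). As $\ell\to0$, uniformly for $M\in\mathcal U\cup\mathcal V$ and bounded $v$,
$$\begin{aligned}g_M[\psi_\ell,v](\ell y)-g_2(y)&\to0&&\text{in }C^1\text{ on }|y|\le\ell^{-1/2},\\ g_M[\psi_\ell,v](\ell y)-g_1(\ell y)&\to0&&\text{uniformly on }|y|\ge\ell^{-1/2}.\end{aligned}\tag{4.5}$$

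For large $m$ define
$$\psi^{(0)}=\psi_c,\qquad\psi^{(j+1)}=\tfrac\theta m\psi_a+\ell_j^2\psi^{(j)}(\cdot/\ell_j),\qquad\psi=\psi^{(m)}.$$
Let $T_Mv=g_M[\frac\theta m\psi_a,v](0)$. By (4.2), $T_M^j=\exp(j\theta\Gamma_M/m)+O(1/m)$ for $j\le m$. Moreover, all values of $g_M[\frac\theta m\psi_a,T_M^je]$ lie within $O(1/m)$ of $\mathcal C_M$.

Choose a ball $B$ so large that $\hat g_M$ is close to $\exp(\theta\Gamma_M)e$ outside it. Then take $m$ large, and $\ell_0,\ell_1,\dots$ successively small. Repeated use of (4.5) shows that $g_M[\psi,e](\ell_0\cdots\ell_{m-1}\,\cdot)$ is as close as we please to $\hat g_M$ in $C^1(B)$, and that its values outside $B$ are close to $\mathcal C_M$. The properties in Lemma 4.2 persist under such perturbations, by compactness of $\mathcal U$ and $\mathcal V$. Part (a) gives (i) and (ii). Part (b) and $\nabla P_{cM}(y)=\nabla P_M(cy)$ give (iii). □

## 5. Loss of mesh independence

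With $\psi$ from Proposition 4.3 and a small $\varepsilon>0$, let
$$W(\xi)=\tfrac12|\xi|^2+\varepsilon^2\psi\Big(\frac{\xi-e}\varepsilon\Big)+\varepsilon^2\psi\Big(\frac{-\xi-e}\varepsilon\Big),\qquad A=\nabla W,\qquad f=0 .$$
Then $|D^2W-I|\le\delta$, the function $W$ is even in each variable, and the solution of (2.1) is $0$. In this section $c$ and $C$ may depend on $\psi$, but not on $\varepsilon$, $h$ or the iteration index.

The Newton step $N=\mathcal N(U)$ for the differential equation is determined by
$$\Delta N=\operatorname{div}G(\nabla U,\nabla N),\qquad G(\xi,\zeta)=(A'(\xi)-I)(\xi-\zeta)-(A(\xi)-\xi). \tag{5.1}$$
The map $\mathcal N$ is odd. The discrete Newton step satisfies (5.1) with $\Delta_h$ and $\operatorname{div}_h$. Since $\partial_\xi G=A''(\xi)(\xi-\zeta)$,
$$|G(\xi,\zeta)-G(\xi',\zeta')|\le\delta|\zeta-\zeta'|+C\varepsilon^{-1}(1+|\zeta'|)|\xi-\xi'|. \tag{5.2}$$

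Fix $L$ and $r$ such that, for all $M\in\mathcal V$:

- $\operatorname{supp}\Psi_M$ and the balls $B(y^\pm,4r)$ lie in $B(0,L/4)$;
- $\Psi_M=0$ on $B(y^+,4r)$;
- $|\nabla P_M|\le\frac14$ outside $B(0,L)$.

Call $U\in C^{2,1/2}(\bar\Omega)$ an *$\eta$-spike* with data $(x,\rho,M)$ if $M\in\mathcal V$, the ball $Q=B(x,L\rho)$ lies in $B(0,\frac12)$, and
$$\|\nabla U(x+\rho\,\cdot)-\nabla P_M\|_{C^{1,1/2}(B(0,L))}\le\eta,\qquad|\nabla U|\le\tfrac12+\eta\ \text{ outside }Q .$$
We associate with it the smaller ball $H=B(x+\rho y^+(M),r\rho)$.

**Lemma 5.1.** *There is $\eta>0$ such that the following holds for all small $\varepsilon$. Let $U$ be an $\eta$-spike with data $(x,\rho,M)$, and let $N=\mathcal N(U)$. Then $\nabla U$ takes the value $e$, and $-N$ is an $\eta/2$-spike with data $(x',\rho',M')$, where*
$$c\varepsilon\rho\le\rho'\le C\varepsilon\rho,\qquad2Q'\subset H,\qquad\|\nabla N\|_s+\rho'\|D^2N\|_s\le C_s\rho'^{\,d/s}\quad(1<s<\infty). \tag{5.3}$$
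*Let $D$ be the set where $\nabla U$ is within $\varepsilon^2$ of $\operatorname{supp}(A-\mathrm{id})$. Then $D$ does not meet $3H'$, and $D\subset\frac12Q'\cup Q''$. Here $Q''\subset\frac12Q$ is a ball of radius $C\rho'$ disjoint from $3Q'$.*

*Proof.* Choose $\eta\le\frac14$ small, independently of $\varepsilon$. By Proposition 4.3 and the inverse function theorem, $\nabla U=e$ at exactly two points $x',x''$. They lie within $C\eta\rho$ of $x+\rho y^+$ and $x+\rho y^-$, respectively, and at each point $z$
$$|\nabla U+e|\ge c,\qquad|\nabla U-e|\ge c\min\big(1,\operatorname{dist}(z,\{x',x''\})/\rho\big).$$
Moreover, $\rho D^2U(x')=\mu M'$ with $M'\in\mathcal V$ and $c\le\mu\le C$. The matrix $M''=\rho D^2U(x'')/\mu$ lies in a fixed compact set of invertible matrices, on which $\|\nabla P_{M''}\|_\infty\le\frac12$.

Put $\rho'=\varepsilon\rho/\mu$. On bounded sets,
$$\varepsilon^{-1}(\nabla U(x'+\rho'y)-e)=M'y+O(\varepsilon^{1/2})\quad\text{in }C^{1,1/2}, \tag{5.4}$$
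and likewise at $x''$ with $M''$. This proves the statements about $D$, and $2Q'\subset H$.

Write (5.1) as
$$\operatorname{div}(A'(\nabla U)\nabla N)=\operatorname{div}\big(A'(\nabla U)\nabla U-A(\nabla U)\big).$$
The field on the right is bounded and supported in $D$. Hence $\|\nabla N\|_2^2\le C\rho'^{\,d}$.

Take any sequence of spikes with $\varepsilon\to0$, and pass to a subsequence on which $M'$ and $M''$ converge. Rescale by $\rho'$ about $x'$. By (5.4), the coefficient converges to $I+\Psi_{M'}$ and the field on the right converges to $\Psi_{M'}e$, both locally in $C^{1,1/2}$. The rescaled gradients are bounded in $L^2$, and by uniqueness their weak limit is $-\nabla P_{M'}$. Rellich's theorem and Schauder estimates for the difference give local convergence in $C^{1,1/2}$. The same argument at $x''$ gives the limit $-\nabla P_{M''}$.

At distance at least $t\rho'$ from both points, with $t$ large, harmonicity and the $L^2$ bound give $|\nabla N|\le Ct^{-d/2}\le\frac12$. Thus $-N$ is an $\eta/2$-spike for all small $\varepsilon$, uniformly in $U$.

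Finally, the field $G$ in (5.1) is supported in $D$ and satisfies $|G|+\rho'|\nabla G|\le C$. The Calderón–Zygmund inequality gives the last estimate in (5.3). □

Fix a small $\rho_0$, and cut off $\rho_0P_S(\cdot/\rho_0)$ smoothly near $\partial\Omega$. Let $\mathcal X$ be a small $C^3$ neighbourhood of this function, among those satisfying the boundary conditions. All its members are $\eta$-spikes with data $(0,\rho_0,S)$.

**Corollary 5.2.** *There is $\eta_1\in(0,\frac12]$, independent of $\varepsilon$, with the following property. Let $N_0=U_0\in\mathcal X$, and*
$$N_{k+1}=\mathcal N(U_k),\qquad U_k=\sum_{j\le k}c_{kj}N_j,\qquad\sum_{j\le k}c_{kj}=1,\qquad\sum_{j<k}|c_{kj}|\le\eta_1. \tag{5.5}$$
*Then $(-1)^kN_k$ and $(-1)^kU_k$ are $\eta$-spikes with common data $(x_k,\rho_k,M_k)$. Lemma 5.1 applies at every step.*

*Proof.* We use induction. The balls $Q_j$ are nested. So for $j\le k$, the fields $\nabla N_j(x_k+\rho_k\,\cdot)$ are uniformly bounded in $C^{1,1/2}(B(0,L))$, and $\|\nabla N_j\|_\infty\le C$. Therefore $U_k-N_k=\sum_{j<k}c_{kj}(N_j-N_k)$ contributes at most $C\eta_1\le\eta/2$ to either condition defining a spike. □

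For the discrete problem, let $\Phi(v)$ be one of the merit functions
$$\|F(v)\|_q\quad(1<q<d),\qquad\sup_{w\in V_h}\frac{\langle F(v),w\rangle}{\|\nabla w\|_2},\qquad\Big(\int_\Omega W(\nabla v)\Big)^{1/2}.$$
We consider all iterations with
$$F'(u^k)p^{k+1}=-F(u^k),\qquad u^{k+1}\in u^k+\operatorname{span}\{p^1,\dots,p^{k+1}\},\qquad\Phi(u^{k+1})\le\Phi(u^k+p^{k+1}). \tag{5.6}$$
These include the undamped method, exact line search, and the method of [2] with exact directions and any truncation.

**Theorem 5.3.** *Fix $d\ge2$, $1<q<d$, $\delta_0>0$, the polynomial degree, and the regularity constants of the meshes. There exist a smooth convex $W$ with $|D^2W-I|\le\delta_0$, a nonempty $C^3$-open set $\mathcal X$ of initial functions, and $c_0,\kappa\in(0,1)$, such that the following holds for $A=\nabla W$, $f=0$ and every $U_0\in\mathcal X$.*

(a) *The undamped Newton iterates for the differential equation satisfy, for all $k$,*
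$$\kappa\le\frac{\|\nabla U_{k+1}\|_2}{\|\nabla U_k\|_2}\le\frac12,\qquad\|\nabla U_k\|_\infty\ge1 .$$

(b) *For each of the three merit functions, every iteration (5.6) with $u^0=I_hU_0$ satisfies*
$$\kappa\le\frac{\Phi(u^{k+1})}{\Phi(u^k)}\le\frac12,\qquad\|\nabla u^k\|_\infty\ge\frac12,\qquad\|\nabla u^k\|_2\ge\kappa^{k+1}$$
*whenever $k+1\le c_0\log(1/h)$.*

*Proof.* For the first merit function put $\bar q=dq/(d-q)$. For the other two put $\bar q=2$. Let $\sigma=d/\bar q$, and fix $s\ge\max(2d,4d/\sigma)$.

Choose $\delta\le\min(\delta_0,\frac12)$ so small that the terms with factor $\delta$ below can be absorbed. Their constants come from (2.3) and Lemma 2.1 with $a=I$ and the exponents $q,\bar q,s$, so they do not depend on $\psi$. Then fix $\psi$ and $\mathcal X$, then $\varepsilon$, and finally $c_0$ and $\kappa$. One choice serves all three merit functions.

Part (a) follows from Corollary 5.2 with $U_k=N_k$, since $\|\nabla N_k\|_2$ is comparable to $\rho_k^{d/2}$.

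For (b), note first that
$$\|\nabla v\|_{\bar q}\le C\Phi(v),\qquad v\in V_h. \tag{5.7}$$
The last two merit functions are equivalent to $\|\nabla v\|_2$. For the first, Sobolev's inequality gives $F(v)=-\Delta Z$ with $\|\nabla Z\|_{\bar q}\le C\|F(v)\|_q$. Then (2.3) gives $\|\nabla v\|_{\bar q}\le C\|F(v)\|_q+C\delta\|\nabla v\|_{\bar q}$, and the last term is absorbed.

Put $n_0=u^0$ and $n_{i+1}=u^i+p^{i+1}$. By (5.6), $u^i=\sum_{j\le i}c_{ij}n_j$ with $\sum_jc_{ij}=1$. Assume inductively that $\sum_{j<i}|c_{ij}|\le\eta_1$ for all $i\le k$. Define $U_i$ and $N_{i+1}$ by (5.5) with these same coefficients. Let $D_i$ be the set of Lemma 5.1 for $U_i$.

*Step 1: comparison with the differential equation.* By (2.3), (5.2) and (5.3),
$$\|\nabla(n_{i+1}-N_{i+1})\|_s\le C_s\delta\|\nabla(n_{i+1}-N_{i+1})\|_s+C\varepsilon^{-1}\|\nabla(u^i-U_i)\|_s+Ch/\rho_{i+1}.$$
Hence $\|\nabla(n_j-N_j)\|_s\le(C/\varepsilon)^{j+1}h$. Interpolation and inverse estimates give
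$$\|\nabla(n_j-N_j)\|_\infty\le(C/\varepsilon)^{j+1}h^{1/2}.$$
Since $\rho_j\ge(c\varepsilon)^j\rho_0$, we can choose $c_0$ so that $k+1\le c_0\log(1/h)$ implies
$$\|\nabla(n_j-N_j)\|_\infty\le\varepsilon^3\rho_{k+1}^d\quad(j\le k+1),\qquad h\le\varepsilon\rho_{k+1}. \tag{5.8}$$
In particular, $\|\nabla n_j\|_\infty\le C$, and $\|\nabla n_j\|_t\le C_t\rho_j^{d/t}$ for $1<t<\infty$. The mean of $|\nabla n_j|$ over $Q_j$ is at least $c$. The field $G(\nabla u^i,\nabla n_{i+1})$ is supported in $D_i$.

*Step 2: the spikes cannot cancel.* We claim that, for arbitrary real $b_j$,
$$m:=\max_{j\le k+1}|b_j|\rho_j^\sigma\le C\,\Phi\Big(\sum_{j\le k+1}b_jn_j\Big). \tag{5.9}$$
Let $j$ attain the maximum, and consider the means of $|b_i\nabla n_i|$ over $Q_j$.

- The term $i=j$ is at least $cm\rho_j^{-\sigma}$.
- The terms $i<j$ add up to at most $Cm\sum_{i<j}\rho_i^{-\sigma}\le Cm\varepsilon^\sigma\rho_j^{-\sigma}$.
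- For $i>j$, fix $t\in(1,\bar q)$. By Hölder's inequality these terms add up to at most $Cm\sum_{i>j}\rho_i^{-\sigma}(\rho_i/\rho_j)^{d/t}\le Cm\varepsilon^{d/t-\sigma}\rho_j^{-\sigma}$.

For small $\varepsilon$ the term $i=j$ dominates. Hölder's inequality and (5.7) prove (5.9).

*Step 3: the full step has small merit.* We claim that
$$\Phi(n_{k+1})\le C\varepsilon^{\sigma/2}\rho_k^\sigma. \tag{5.10}$$
For the last two merit functions this follows from $\|\nabla n_{k+1}\|_2\le C\rho_{k+1}^{d/2}$.

For the first, put $w_j=\mathcal O\nabla n_j$ and $\bar w_i=\mathcal O\nabla u^i$. Let $D_i^h$ be the $2h$-neighbourhood of $D_i$. By (5.2) and Lemma 2.1(a),
$$|\Delta_hn_{i+1}|\le C\,\mathbf 1_{D_i^h}\big(\delta w_{i+1}+C\varepsilon^{-1}\bar w_i\big), \tag{5.11}$$
where the first constant depends only on the finite element spaces.

The balls $2H_j$ are nested, and $D_{j-1}^h$ does not meet $2H_j$. So $\Delta_hn_j=0$ on $2H_i$ for $1\le j\le i$, while $|\Delta_hn_0|\le C$. Lemma 2.1(d) gives
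$$\|w_j\|_{L^s(H_i)}+\|\bar w_i\|_{L^s(H_i)}\le C\rho_i^{d/s-1},\qquad j\le i\le k. \tag{5.12}$$

For $k\ge1$ we have $D_{k-1}^h\cap2Q_k\subset Q_k\subset H_{k-1}$. Apply Lemma 2.1(d) on $Q_k$, together with (5.11) and (5.12):
$$\|w_k\|_{L^s(Q_k)}\le C_s\delta\|w_k\|_{L^s(Q_k)}+C\varepsilon^{-1}\rho_{k-1}^{d/s-1}+C\rho_k^{d/s-1}.$$
Absorb the first term, and use (5.12) for the $w_j$ with $j<k$. This yields
$$\|\bar w_k\|_{L^s(Q_k)}\le C\varepsilon^{-d/s}\rho_k^{d/s-1}.$$
For $k=0$ the same bound follows from the smoothness of $U_0$.

The set $D_k^h$ lies in $Q_k$ and has measure at most $C(\varepsilon\rho_k)^d$. Lemma 2.1(a), (c), estimate (5.11) and Hölder's inequality now give
$$\|F(n_{k+1})\|_q\le C\|w_{k+1}\|_q\le C\varepsilon^{-1}\|\bar w_k\|_{L^q(D_k^h)}\le C\varepsilon^{\sigma-2d/s}\rho_k^\sigma .$$
Here we used $\sigma=d/q-1$. Since $2d/s\le\sigma/2$, this proves (5.10).

*Step 4: completion of the induction.* From (5.6), (5.9) and (5.10),
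$$\sum_{j\le k}|c_{k+1,j}|\le C\varepsilon^{\sigma/2}\sum_{j\le k}(\rho_k/\rho_j)^\sigma\le\eta_1$$
for small $\varepsilon$. This closes the induction.

As $c_{kk}\ge\frac12$, the same estimates give
$$\Phi(u^k)\ge c\rho_k^\sigma,\qquad\Phi(u^{k+1})\le C\varepsilon^{\sigma/2}\rho_k^\sigma,$$
and $\Phi(u^0)\le C$. Consequently
$$c\varepsilon^{3\sigma/2}\le\frac{\Phi(u^{k+1})}{\Phi(u^k)}\le C\varepsilon^{\sigma/2}\le\frac12 .$$
The two lower bounds for $\nabla u^k$ follow from (5.8), because $(-1)^kU_k$ is a spike of width $\rho_k\ge(c\varepsilon)^k\rho_0$. □

**Remark.** The undamped iterates halve $\Phi$ at each of these steps. The theorem therefore also covers every backtracking rule that accepts the full step in that event.

For searches in the energy, the order $\log(1/h)$ is sharp. Convergence is linear uniformly in $h$ [7]. By an inverse estimate, it becomes quadratic once the error in the energy norm is below a multiple of $h^{d/2}$; compare [8].

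## Conclusions

For the equations, boundary conditions and meshes of Section 2, the threshold for global mesh independence is the exponent $q=d$. Take the problem and an initial function of Theorem 5.3, and ask for an iteration error $h^\gamma$ in the energy norm, with $\gamma>0$ fixed. The undamped method, and searches in the energy, the dual norm or the given $\ell^q$ norm with $q<d$, need at least a multiple of $\log(1/h)$ steps. A line search in $\ell^q$ with $d<q<\infty$ needs $O(\log\log(1/h))$ steps. In two and three dimensions, the $\ell^4$ norm is thus a safe choice.

We have not settled the case $q=d$, which includes the Euclidean norm in the plane. The integrand of Theorem 5.3 is specially constructed and anisotropic, and its linear convergence factor is small. We make no claim that the same failure occurs for any particular material law.

**Acknowledgement.** The question and the algorithm are those of Axelsson [2]. The cutoff argument in Lemma 2.1 is a form of the superapproximation of Nitsche and Schatz [13]. The amplification of a gradient over many scales was suggested by Meyers' example [11] and by hierarchical composites [12].

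## References

[1] *E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt*: A mesh-independence principle for operator equations and their discretizations, SIAM J. Numer. Anal. *23* (1986), 160–169.

[2] *O. Axelsson*: On mesh independence and Newton-type methods, Appl. Math. *38* (1993), 249–265.

[3] *R. E. Bank and D. J. Rose*: Global approximate Newton methods, Numer. Math. *37* (1981), 279–295.

[4] *S. C. Brenner and L. R. Scott*: The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, 2008.

[5] *P. Bringmann, M. Brunner and D. Praetorius*: Newton's method in adaptive iteratively linearized FEM, arXiv:2512.19357, 2025.

[6] *R. S. Dembo, S. C. Eisenstat and T. Steihaug*: Inexact Newton methods, SIAM J. Numer. Anal. *19* (1982), 400–408.

[7] *H. Egger, F. Engertsberger and B. Radu*: Global convergence of iterative solvers for problems of nonlinear magnetostatics, arXiv:2403.18520, 2024.

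[8] *H. Egger, F. Engertsberger and B. Radu*: On the convergence of higher order finite element methods for nonlinear magnetostatics, arXiv:2408.12283, 2024.

[9] *D. Gilbarg and N. S. Trudinger*: Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[10] *J. Karátson*: Characterizing mesh independent quadratic convergence of Newton's method for a class of elliptic problems, SIAM J. Math. Anal. *44* (2012), 1279–1303.

[11] *N. G. Meyers*: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa *17* (1963), 189–206.

[12] *G. W. Milton*: The Theory of Composites, Cambridge University Press, 2002.

[13] *J. A. Nitsche and A. H. Schatz*: Interior estimates for Ritz–Galerkin methods, Math. Comp. *28* (1974), 937–958.

[14] *I. P. A. Papadopoulos and M. Hintermüller*: Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

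[15] *R. Rannacher*: On the convergence of the Newton–Raphson method for strongly nonlinear finite element equations, in Nonlinear Computational Mechanics, Springer, 1991, 11–30.

[16] *R. Rannacher and R. Scott*: Some optimal error estimates for piecewise linear finite element approximations, Math. Comp. *38* (1982), 437–445.

[17] *A. H. Schatz and L. B. Wahlbin*: Interior maximum-norm estimates for finite element methods, Part II, Math. Comp. *64* (1995), 907–928.

[18] *M. Weiser, A. Schiela and P. Deuflhard*: Asymptotic mesh independence of Newton's method revisited, SIAM J. Numer. Anal. *42* (2005), 1830–1845.
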